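# Spectral Splitting: A (1 − c/3)-Approximation for Log-Determinant Data Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting $k$ samples to maximize the log-determinant of their Fisher information is a monotone submodular problem. Chang et al. (2026) bound its total curvature $c$ by a statistic $\hat c$ of the gradient inner products, under a spectral smallness assumption, and deduce the greedy factor $(1-e^{-\hat c})/\hat c$. The best curvature-dependent factor we know of is the $1-c/e$ of Sviridenko, Vondrák and Ward, which is optimal for general submodular functions. We show that log-determinants admit a better factor at every positive curvature. A deterministic algorithm achieves $1-c/3-\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$. We also prove a sharp bound on $c$ in terms of gradient inner products, with no spectral assumption. Whenever the assumption of Chang et al. holds, our method also achieves $1-\hat c/4-\epsilon$. The algorithm separates a shifted Gram matrix into its positive and negative spectral parts, maximizes the resulting concave function, and rounds without loss. Greedy selection cannot achieve $1-c/3$, and a loss linear in $c$ is unavoidable unless P = NP.

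## 1 Introduction

The log-determinant of an information matrix is a standard objective in experimental design, sensor placement and, more recently, data selection for language models. Greedy maximization recovers a $1-1/e$ fraction of the optimum (Nemhauser et al., 1978), and it does better when samples interact weakly. Chang et al. (2026) quantify this effect. They bound the total curvature $c$ through squared gradient inner products and then apply the factor $(1-e^{-c})/c$ of Conforti and Cornuéjols (1984).

Their argument leaves room in two places. Its first step uses a Neumann series, so the scaled Fisher matrix of essentially the whole dataset must have norm below one. Its second step uses nothing about determinants. Sviridenko et al. (2017) improve that step to $1-c/e$ and prove that no algorithm making polynomially many value queries does better on general submodular functions. This leads to our question: *does the matrix structure of the objective allow a better dependence on curvature?*

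We show that it does. The natural continuous extension of the objective has the form $\log\det(I+\mathrm{Diag}(v)W)$, which need not be concave when $W$ is indefinite. **Treating the positive and negative parts of $W$ separately gives a concave lower bound.** The error of this bound is controlled by the diagonal of $(I+W)^{-1}$, and the diagonal of the inverse matrix is what determines curvature.

We make three contributions.

(1) **Approximation guarantees.** We obtain the factor $1-c/3$ (Theorem 2). A second guarantee charges only for inner products between an optimal set and its complement (Theorem 3). With a sharp curvature bound (Theorem 1), these improve the data-dependent guarantee of Chang et al. and remove its hypothesis (Corollary 1).

(2) **Algorithm.** We give concave relaxations and a deterministic rounding procedure that meets the budget exactly (Section 3).

(3) **Limits.** Greedy selection can lose about $c/2$ on Fisher utilities, and some loss proportional to $c$ is NP-hard to avoid (Theorem 4).

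## 2 Theoretical Guarantees

### 2.1 Preliminaries

Let $\mathcal D$ be a set of $N\ge2$ samples with nonzero gradients $g_x$. Fix $\alpha>0$ and a budget $1\le k\le N$. We write $M_S$ for a principal submatrix, $z(S)=\sum_{x\in S}z_x$ for a vector $z$, and $t_+=\max(t,0)$. Scalar functions act on symmetric matrices through their eigenvalues.

**Definition 1 (Fisher utility).** With $\mathbf F_S=\sum_{x\in S}g_xg_x^\top$ and $M=I+\alpha[g_x^\top g_y]_{x,y\in\mathcal D}$, let
$$F(S)=\log\det(I+\alpha\mathbf F_S)=\log\det M_S .$$
We denote an optimal $k$-set by $S^*$.

For every $M\succ0$, the function $F(S)=\log\det M_S$ is submodular. By the Schur complement formula, its marginal gains $\Delta_x(S)=F(S\cup\{x\})-F(S)$, for $x\notin S$, lie between
$$\ell_x:=\Delta_x(\mathcal D\setminus\{x\})=-\log (M^{-1})_{xx}\qquad\text{and}\qquad b_x:=\Delta_x(\varnothing)=\log M_{xx}.$$
For a Fisher utility $M\succeq I$, so $\ell_x\ge0$.

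**Definition 2 (Curvature and interaction).** The perturbation is $\varepsilon_x(S)=\Delta_x(S)-b_x\le0$, and the total curvature is $c=1-\min_x\ell_x/b_x$. Put $a_x=\alpha\|g_x\|^2$ and $\Sigma_x(S)=\alpha^2\sum_{y\in S}(g_x^\top g_y)^2$, and let
$$\gamma=\max_x\frac{\Sigma_x(\mathcal D\setminus\{x\})}{(1+a_x)\,b_x},\qquad \bar\gamma=\max_x\frac{\Sigma_x(\mathcal D\setminus\{x\})}{b_x}.$$

In this notation, Corollary 1 of Chang et al. (2026) gives greedy selection the factor
$$\frac{1-e^{-\hat c}}{\hat c},\qquad \hat c=\frac{\gamma}{1-\rho-\rho\max_xa_x}. \tag{1}$$
It requires that $\alpha\|\mathbf F_{\mathcal D\setminus\{x\}}\|\le\rho<1$ for all $x$, and that the denominator of $\hat c$ be positive.

### 2.2 Perturbation Control without a Spectral Assumption

**Theorem 1 (Sharp curvature bound).** For every Fisher utility and every $x\notin S$,
$$|\varepsilon_x(S)|\le\log\Big(1+\frac{a_x\Sigma_x(S)}{a_x(1+a_x)+\Sigma_x(S)}\Big)\le\frac{\Sigma_x(S)}{1+a_x}.$$
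Moreover $c\le\gamma/(1+\gamma)$, and this bound is approached at every value of $\gamma$. The proof is in Appendix A.

### 2.3 Improved Approximation via Spectral Splitting

The input is the rational matrix $M$. Below, *efficiently* means deterministically, in time polynomial in the bit length of $M$ and the logarithm of the inverse accuracy. Our main result holds for all positive definite matrices.

**Theorem 2 (Curvature-dependent guarantee).** Given $M\succ0$, $k$ and $\eta>0$, one can efficiently find a $k$-set $S$ such that every $k$-set $O$ satisfies
$$F(S)\ \ge\ \tfrac23F(O)+\tfrac13\ell(O)-\eta .$$
In particular, for a Fisher utility with curvature $c$,
$$F(S)\ \ge\ (1-c/3)\,F(S^*)-\eta.$$

The second statement follows from the first because $\ell(O)\ge(1-c)b(O)\ge(1-c)F(O)$. A simpler version of the algorithm gives a bound directly in terms of inner products.

**Theorem 3 (Cut guarantee).** For a Fisher utility, one can efficiently find a $k$-set $S$ such that every $k$-set $O$ satisfies
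$$F(S)\ \ge\ F(O)-\frac{\alpha^2}{4}\sum_{x\in O,\;y\notin O}(g_x^\top g_y)^2-\eta .$$

**Corollary 1 (Data-dependent guarantee).** For every Fisher utility and every $\epsilon>0$, one can efficiently find a $k$-set $S$ with
$$\frac{F(S)}{F(S^*)}\ \ge\ 1-\min\Big\{\frac c3,\frac{\bar\gamma}4\Big\}-\epsilon\ \ge\ 1-\min\Big\{\frac{\gamma}{3(1+\gamma)},\frac{\bar\gamma}4\Big\}-\epsilon .$$
Under the hypotheses of (1) we have $\bar\gamma\le\hat c$, so the factor is at least $1-\hat c/4-\epsilon$.

These three results are proved in Appendix E. For comparison, the factor in (1) is $1-\hat c/2+O(\hat c^2)$.

### 2.4 Limits of Approximation

**Theorem 4 (Lower bounds).**

(a) For each fixed $k\ge2$, there are Fisher utilities with curvature $c\to0$ on which the greedy ratio is at most $1-\frac{k-1}{2k}c+O(c^2)$.

(b) There is an absolute constant $\kappa>0$ such that, for each fixed $c_0\in(0,1]$, achieving the factor $1-\kappa c_0$ on Fisher utilities of curvature at most $c_0$ is NP-hard.

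The proof is in Appendix F. By part (a) with $k\ge4$, Theorem 2 requires an algorithm other than greedy.

## 3 Methodology

In this section $M\succ0$ is arbitrary. All marginal gains lie in $J=[\tau_0,\tau_1]$, where $\tau_0=\min_x\ell_x$ and $\tau_1=\max_xb_x$. Let $\Lambda=\tau_1-\tau_0$. We assume $\Lambda>0$, since otherwise all $k$-sets have the same value.

### 3.1 Pricing the Budget

For $p\in[0,1]^N$, let $S\sim p$ contain each $x$ independently with probability $p_x$. For a price $\tau\in J$, define
$$Z(p,\tau)=\mathbb E_{S\sim p}\,e^{F(S)-\tau(|S|-k)}=e^{\tau k}\det\big(I+\mathrm{Diag}(p)(e^{-\tau}M-I)\big),$$
$$\Gamma(p)=\min_{\tau\in J}\log Z(p,\tau).$$
Up to the term $\tau k$, $\log Z$ is the softmax extension of Gillenwater et al. (2012) for the matrix $e^{-\tau}M$. It is convex in $\tau$, with derivative $k-s(p,\tau)$. Here $s(p,\tau)$ is the mean of $|S|$ under the law proportional to $\Pr_p(S)e^{F(S)-\tau|S|}$.

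**Lemma 1 (Lossless rounding).** Given $p$ and $\xi>0$, one can efficiently find a $k$-set $S$ with $F(S)\ge\Gamma(p)-\xi$.

The proof is in Appendix B. It remains to find a point $p$ at which $\Gamma$ is large.

### 3.2 The Spectral Split

For a symmetric matrix $W\succ-I$, write $W=W_+-W_-$ with $W_\pm\succeq0$ and $W_+W_-=0$. For $v\in[0,1]^N$ and $V=\mathrm{Diag}(v)$, define
$$\Phi_W(v)=\log\det(I+VW_+)+\log\det(I-VW_-).$$

**Lemma 2 (Concave lower bound).** The function $\Phi_W$ is concave, and $\Phi_W(v)\le\log\det(I+VW)$.

The core of the paper is a reverse inequality at the vertices of the cube, which holds after a diagonal shift.

**Lemma 3 (Splitting inequality).** Let $\widehat M\succ0$ satisfy $(\widehat M^{-1})_{xx}=1/(1-2d_x)$ with $0\le d_x<\frac12$, and let $W=\widehat M+\mathrm{Diag}(d)-I$. Then every $O\subseteq\mathcal D$ satisfies
$$\Phi_W(\mathbf 1_O)-d(O)\ \ge\ \frac23\log\det\widehat M_O+\frac13\sum_{x\in O}\log(1-2d_x).$$

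Both lemmas are proved in Appendix C.

### 3.3 The Selection Algorithm

For each price $\tau\in J$, we choose vectors $r$ and $d$ by one of two rules.

- **Rule I** (for Theorem 2): $r_x=(\ell_x-\tau)_+$ and $d_x=\frac12\big(1-e^{-(\tau-\ell_x)_+}\big)$.
- **Rule II** (for Theorem 3): $r=d=0$.

Under either rule, set $\widehat M_{xy}=e^{-\tau-(r_x+r_y)/2}M_{xy}$ and $W=\widehat M+\mathrm{Diag}(d)-I$, and define
$$\Theta_\tau(v)=\Phi_W(v)+\sum_x(r_x-d_x)v_x+\tau k,$$
$$p_\tau(v)_x=\frac{v_x}{1+d_xv_x},\qquad \omega(v,\tau)=s(p_\tau(v),\tau)-k.$$
Appendix D shows that $\Theta$ and $\omega$ have a Lipschitz constant $L=(Ne^\Lambda)^{O(1)}$.

> **Algorithm 1: Selection by spectral splitting.** Let $\xi=\eta/4$. For each price $\tau$ that is queried, compute a point $v_\tau$ that maximizes the concave function $\Theta_\tau$ over $[0,1]^N$ to within $\xi$.
>
> 1. If $\omega(v_{\tau_0},\tau_0)\le0$ or $\omega(v_{\tau_1},\tau_1)\ge0$, call that pair $(v,\tau)$ and go to step 4.
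> 2. Bisect $J$ to find prices $\tau',\tau''$ within $\xi/L$ of each other such that $\omega(v_{\tau'},\tau')\ge0\ge\omega(v_{\tau''},\tau'')$.
> 3. Bisect the segment joining these two pairs to find $(v,\tau)$ with $|\omega(v,\tau)|\le\xi/\Lambda$.
> 4. Round $p_\tau(v)$ by Lemma 1.

**Lemma 4 (Value of the output).** Under either rule, Algorithm 1 efficiently returns a $k$-set $S$ with
$$F(S)\ge\min_{\tau\in J}\ \max_{v\in[0,1]^N}\Theta_\tau(v)-\eta.$$

The proof is in Appendix D.

## 4 Related Work

**Curvature-based guarantees.** Conforti and Cornuéjols (1984) introduced total curvature. Sharma et al. (2015) bound it for Gaussian kernels, and Chang et al. (2026) bound it for Fisher utilities. The closest result to ours is that of Sviridenko et al. (2017). They separate the modular part $\ell$ from the objective, obtain $(1-1/e)F(O)+\ell(O)/e$ up to a small error, and apply this to log-determinants. Theorem 2 uses their benchmark and replaces $1/e$ by $1/3$. Their result covers all monotone submodular functions and all matroids, whereas ours concerns log-determinants under a cardinality budget. Ipsen and Saibaba (2026) derive bounds with the constant $1/e$ for pivoted factorizations.

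**Determinant relaxations.** When the shifted matrix is semidefinite, the softmax extension is already concave. This underlies the NLP-Id bound for maximum-entropy sampling (Anstreicher et al., 1999, 2026). We apply that concavity separately to the two parts of an indefinite matrix. Nikolov (2015) gives an additive error of about $k$ in the log-determinant, which does not shrink with curvature. Minimizing over a price follows the max–min relaxations of Nikolov and Singh (2016); see Bansal and Xu (2026) for a recent rounding of those. Moving two coordinates at a time is the idea of pipage rounding (Ageev and Sviridenko, 2004).

**Hardness.** Ohsaka (2022) rules out an approximation scheme for monotone log-determinant maximization unless P = NP. Theorem 4(b) is a version of this with the dependence on curvature made explicit. The instance in Theorem 4(a) imitates the tight example of Conforti and Cornuéjols with a determinant.

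## 5 Conclusion and Future Work

The curvature barrier $1-c/e$ does not hold for log-determinants. Unless P = NP, the best polynomial-time relative loss is of order $c$, with a coefficient of at most $1/3$. We do not know the optimal coefficient, or whether the guarantee extends to matroids. Algorithm 1 diagonalizes $N\times N$ matrices and is more expensive than greedy selection. We have not evaluated it empirically.

# Appendix

## A Proof: Sharp Curvature Bound

Write $a=a_x$, $b=b_x=\log(1+a)$ and $\Sigma=\Sigma_x(S)$. By the determinant lemma and Cauchy–Schwarz,
$$e^{\Delta_x(S)}-1=\alpha g_x^\top(I+\alpha\mathbf F_S)^{-1}g_x\ \ge\ \frac{a^2}{\alpha g_x^\top(I+\alpha\mathbf F_S)g_x}=\frac{a^2}{a+\Sigma}.$$
Therefore
$$e^{|\varepsilon_x(S)|}\le\frac{(1+a)(a+\Sigma)}{a+a^2+\Sigma}=1+\frac{a\Sigma}{a(1+a)+\Sigma}.$$
This gives both perturbation bounds.

If $\varepsilon_x(S)\ne0$, then $\Sigma>0$, and the last inequality rearranges to
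$$\frac1{e^{|\varepsilon_x(S)|}-1}\ \ge\ \frac{1+a}{\Sigma}+\frac1a\ \ge\ \frac1{\gamma b}+\frac1{e^b-1}.$$
The function $z\mapsto\frac1{e^z-1}-\frac1z$ is increasing for $z>0$, because its derivative is $z^{-2}-(2\sinh(z/2))^{-2}>0$. Let $\theta=\gamma/(1+\gamma)$, so that $\frac1{\theta b}-\frac1b=\frac1{\gamma b}$. Comparing $z=\theta b$ with $z=b$ shows that the right side above is at least $1/(e^{\theta b}-1)$. Hence $|\varepsilon_x(S)|\le\theta b_x$, and $c\le\theta$.

For sharpness, take $N$ identical gradients with $a_x=\gamma_0/(N-1)$. As $N\to\infty$, we have $\gamma\to\gamma_0$ and $c\to\gamma_0/(1+\gamma_0)$. ∎

## B Proof: Lossless Rounding

We use two facts about a fixed price $\tau$.

First, $s(p,\tau)$ is nondecreasing in each coordinate of $p$. For interior $p$, put $z_x=p_x/(1-p_x)$. As a function of $\tau$, $e^{-\tau k}Z$ is a constant multiple of $\det(I+e^{-\tau}M^{1/2}\mathrm{Diag}(z)M^{1/2})$. Differentiating gives
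$$s(p,\tau)=N-\operatorname{tr}\big(I+e^{-\tau}M^{1/2}\mathrm{Diag}(z)M^{1/2}\big)^{-1}.$$
This is nondecreasing in $z$, and continuity covers the boundary of the cube.

Second, let $K=e^{-\tau}M-I$. The matrix $G=K(I+\mathrm{Diag}(p)K)^{-1}$ is symmetric, and
$$\partial_x\partial_y\log Z=-G_{xy}^2\le0 .$$

**Two coordinates.** Fix all coordinates except two, called $p_1$ and $p_2$. We claim that the maximum of $\Gamma$ over this square is attained on its boundary.

Suppose that $p^*$ is a maximizer in the interior of the square. Some set of size other than $k$ has positive probability, so $Z(p^*,\cdot)$ is strictly convex and has a unique minimizer $\tau^*\in J$. By Danskin's theorem, $\Gamma$ is differentiable at $p^*$, with the same gradient as $\log Z(\cdot,\tau^*)$. Hence $\partial_1Z=\partial_2Z=0$ at $(p^*,\tau^*)$. Since $Z$ is affine in each coordinate, on the square we have
$$Z(p,\tau^*)=Z(p^*,\tau^*)+\beta\,(p_1-p_1^*)(p_2-p_2^*),$$
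and the second fact gives $\beta\le0$.

Consider the boundary path from $(p_1^*,0)$ through $(1,0)$ to $(1,p_2^*)$. Along it, $Z(\cdot,\tau^*)\ge Z(p^*,\tau^*)$. By the first fact, $s(\cdot,\tau^*)$ is at most $s(p^*,\tau^*)$ at the start of the path and at least this value at the end. So some point $q$ of the path has $s(q,\tau^*)=s(p^*,\tau^*)$.

The convex functions $\log Z(q,\cdot)$ and $\log Z(p^*,\cdot)$ then have the same derivative at $\tau^*$, so $\tau^*$ minimizes both on $J$. Thus $\Gamma(q)\ge\Gamma(p^*)$, which proves the claim.

**The procedure.** On each edge of the square, $e^\Gamma$ is a minimum of affine functions and is therefore concave. Changing one coordinate from 0 to 1 multiplies $Z$ by a factor in $[e^{-\Lambda},e^\Lambda]$, so $\Gamma$ is $e^\Lambda$-Lipschitz in each coordinate. Evaluating $\Gamma$ is a one-dimensional convex minimization. We can therefore efficiently maximize $\Gamma$ over the four edges to within $\xi/N$.

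Apply this to pairs of fractional coordinates until at most one fractional coordinate remains. Each step makes another coordinate integral, so the total loss is at most $\xi$.

The final distribution is supported on at most two sets, whose sizes differ by one. If all sizes are at most $k$, evaluating $Z$ at $\tau_0$ shows that one of the sets, $S'$, satisfies
$$F(S')+\tau_0(k-|S'|)\ge\Gamma(p)-\xi.$$
Pad $S'$ to size $k$; each added element gains at least $\tau_0$. Otherwise all sizes are at least $k$. Evaluate at $\tau_1$ instead and delete elements; each deletion loses at most $\tau_1$. ∎

## C Proof: The Splitting Inequality

### C.1 The Splitting Error

The function $\Phi_W$ is a sum of log-determinants of the positive definite matrices $I\pm W_\pm^{1/2}VW_\pm^{1/2}$. These are affine in $v$, so $\Phi_W$ is concave. Put
$$A=V^{1/2}W_+V^{1/2},\quad B=V^{1/2}W_-V^{1/2},\quad T=A(I+A)^{-1},\quad U=B(I-B)^{-1}.$$
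Then $0\preceq T\prec I$ and $U\succeq0$. Since $(I-B)(I+UT)(I+A)=I+A-B$,
$$m:=\log\det(I+VW)-\Phi_W(v)=\log\det(I+U^{1/2}TU^{1/2})\ge0. \tag{2}$$
This proves Lemma 2.

From now on $v=\mathbf 1_O$. We regard $A=(W_+)_O$, $B=(W_-)_O$, $T$ and $U$ as matrices on $\mathbb R^O$. Set
$$\Pi=\big((I+W)^{-1}\big)_O,\qquad C=(I-U)_+ .$$

**Lemma 5 (Inverse trace).** $\operatorname{tr}(\Pi-I)\ge\operatorname{tr}U-\operatorname{tr}(TC^2)$.

*Proof.* Let $E:\mathbb R^O\to\mathbb R^{\mathcal D}$ be the inclusion. Let $P_+$ project onto the eigenspaces of $W$ with nonnegative eigenvalues, and let $P_-=I-P_+$.

Let $R$ be the function $u\mapsto1/\max(1,u)$ applied to $U$. Then $\|R\|\le1$, $UR=I-C$ and $CR=C$. Put $H=U+TC$, so that $I-HR=(I-T)C$. Define
$$X=P_+E(I-HR)+P_-E(I+H).$$
Completing the square gives
$$\operatorname{tr}\Pi\ \ge\ 2\operatorname{tr}(E^\top X)-\operatorname{tr}\big(X^\top(I+W)X\big)=|O|-\|X-E\|_F^2-\operatorname{tr}(X^\top WX).$$
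Because $R$ is a contraction,
$$\|X-E\|_F^2=\|P_+EHR\|_F^2+\|P_-EH\|_F^2\le\|H\|_F^2 .$$
Consequently
$$\operatorname{tr}(\Pi-I)\ge\operatorname{tr}\big[(I+H)^\top B(I+H)-H^\top H\big]-\operatorname{tr}\big[C(I-T)A(I-T)C\big].$$
Using $B(I+U)=U$, the first bracket equals $U-CT(I-B)TC$, which is at least $U-CT^2C$ in the semidefinite order. The second bracket equals $C(T-T^2)C$. Subtracting proves the lemma. ∎

### C.2 Two Scalar Inequalities

Define
$$h(u)=1-(1-u)_+^2,\qquad \nu(t)=\tfrac23\big(t-\tfrac37\big)_+,\qquad \psi(t)=-\log(1-t)-t,$$
$$\chi(d)=-3d-\frac d{1-d}-\log(1-2d)=-2d+\sum_{j\ge2}\Big(\frac{2^j}j-1\Big)d^j .$$
The function $\nu$ is convex, and the series shows that $\chi''\ge2$ on $[0,\frac12)$.

**Lemma 6.** For $u,t\ge0$,
$$2\log(1+ut)\le u-\log(1+u)+t\,h(u)+\nu(t).$$

*Proof.* The right side minus the left side is convex in $t$. Let $q(u)$ be its minimum over $t\ge0$. Its left and right derivatives at $t=\frac37$ are $-j(u)$ and $\frac23-j(u)$, where $j(u)=\frac{14u}{7+3u}-h(u)$. Explicitly,
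$$j(u)=\frac{u^2(1+3u)}{7+3u}\quad(u\le1),\qquad j(u)=\frac{11u-7}{7+3u}\quad(u\ge1).$$
For $u\le\frac{35}{27}$ we have $0\le j(u)\le\frac23$, so the minimizer is $t=\frac37$. For $u\ge\frac{35}{27}$ it is $t=\frac65-\frac1u$. We check $q\ge0$ on three intervals.

*The interval $[1,\frac{35}{27}]$.* Here $q(u)=u+\frac37-\log(1+u)-2\log(1+\frac{3u}7)$. Apply $\log z\le\log z_0+z/z_0-1$ to the two logarithms, with $z_0=\frac94$ and $z_0=\frac{54}{35}$ respectively. The terms in $u$ cancel, leaving
$$q(u)\ge\tfrac{319}{189}-2\log\tfrac{81}{35}>1.687-1.679>0 .$$

*The interval $[0,1]$.* Here
$$\frac{q'(u)}u=\frac1{1+u}+\frac{18}{7(7+3u)}-\frac67$$
is decreasing. So $q'$ can change sign only from positive to negative, and $q\ge\min\{q(0),q(1)\}=0$.

*The interval $[\frac{35}{27},\infty)$.* Here $q'(u)=\frac u{1+u}+\frac5{3u^2}-\frac2u$, and
$$\begin{aligned}3u^2(1+u)\,q'(u)&=3u^3-6u^2-u+5\\&=3(u-\sqrt2)^2(u+2\sqrt2-2)+(17-12\sqrt2)(u+1)>0 .\end{aligned}$$
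Hence $q(u)\ge q(\frac{35}{27})>0$. ∎

**Lemma 7.** For $0\le t<1$ and $0\le d<\frac12$,
$$\psi(t)-\nu(t)+\chi(d)-2\log\big(1-d(1-t)\big)\ge0 .$$

*Proof.* Suppose first that $t\le\frac37$, so that $\nu(t)=0$. Put $z=2d/(1-d)$. Then
$$2\log(1-d+dt)\le2\log(1-d)+zt\qquad\text{and}\qquad\psi(t)-zt\ge\log(1+z)-z,$$
where the second bound comes from minimizing over $t$. The expression in the lemma is therefore at least
$$-3d-\frac{3d}{1-d}-\log(1-2d)-3\log(1-d)+\log(1+d)=\sum_{j\ge2}\Big(\frac{2^j+3-(-1)^j}{j}-3\Big)d^j .$$
The coefficient is 0 for $j=2$, is 1 for $j=3$, and is positive for $j\ge4$.

Now suppose that $t\ge\frac37$, and put $w=1-t$. We have
$$-2\log(1-dw)\ge2dw+(dw)^2\ge\tfrac{11}5dw-\tfrac1{100}.$$
So the expression is at least
$$-\log w+\big(\tfrac53+\tfrac{11}5d\big)w-\tfrac53+\tfrac27-\tfrac1{100}+\chi(d).$$
Since $-\log w+\lambda w\ge1+\log\lambda$, this is at least $\zeta(d)-\frac8{21}-\frac1{100}$, where
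$$\zeta(d)=\chi(d)+\log\big(\tfrac53+\tfrac{11}5d\big).$$
The function $\zeta$ is convex, because $\zeta''\ge2-(\frac{33}{25})^2>0$. At $d=\frac29$,
$$\zeta(\tfrac29)=\log\tfrac{97}{25}-\tfrac{20}{21}>0.403,\qquad |\zeta'(\tfrac29)|=\big|\tfrac35-\tfrac{81}{49}+\tfrac{99}{97}\big|<0.033 .$$
As $|d-\frac29|\le\frac5{18}$, the tangent line gives $\zeta(d)>0.393>\frac8{21}+\frac1{100}$. ∎

### C.3 Proof of Lemma 3

Write $\Phi=\Phi_W(\mathbf 1_O)$ and $D=\mathrm{Diag}(d)_O$. The matrices $T$, $U$ and $D$ need not commute, so we use two different bases.

**Step 1: an eigenbasis of $U$.** Let $u_j$ be the eigenvalues of $U$, and let $T_{jj}$ be the diagonal entries of $T$ in an orthonormal eigenbasis of $U$. Hadamard's inequality and (2) give $m\le\sum_j\log(1+u_jT_{jj})$. Convexity of $\nu$ gives $\sum_j\nu(T_{jj})\le\operatorname{tr}\nu(T)$. Applying Lemma 6 and then Lemma 5,
$$\begin{aligned}2m&\le\operatorname{tr}U-\log\det(I+U)+\operatorname{tr}T-\operatorname{tr}(TC^2)+\operatorname{tr}\nu(T)\\&\le\operatorname{tr}(\Pi-I)-\log\det(I+U)+\operatorname{tr}T+\operatorname{tr}\nu(T).\end{aligned}$$
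Since $\Phi=-\log\det(I-T)-\log\det(I+U)$, we obtain
$$3\Phi-2\log\det(I+W_O)=\Phi-2m\ \ge\ \operatorname{tr}(\psi-\nu)(T)-\operatorname{tr}(\Pi-I). \tag{3}$$

**Step 2: the diagonal of the inverse.** We have $I+W\succeq\widehat M+d_xe_xe_x^\top$. The Sherman–Morrison formula gives
$$\Pi_{xx}\le\frac1{(1-2d_x)+d_x},\qquad\text{so}\qquad\operatorname{tr}(\Pi-I)\le\sum_{x\in O}\frac{d_x}{1-d_x}. \tag{4}$$

**Step 3: an eigenbasis of $T$.** Let $t_j$ be the eigenvalues of $T$, and let $\bar d_j\in[0,\frac12)$ be the diagonal entries of $D$ in an orthonormal eigenbasis of $T$. We have $\widehat M_O=I+W_O-D\succ0$ and $(I+W_O)^{-1}\succeq(I+A)^{-1}=I-T$. Hence
$$\begin{aligned}\log\frac{\det\widehat M_O}{\det(I+W_O)}&=\log\det\big(I-D^{1/2}(I+W_O)^{-1}D^{1/2}\big)\\&\le\log\det\big(I-D^{1/2}(I-T)D^{1/2}\big)\ \le\ \sum_j\log\big(1-\bar d_j(1-t_j)\big).\end{aligned} \tag{5}$$
The last step applies Hadamard's inequality to $I-(I-T)^{1/2}D(I-T)^{1/2}$, which has the same eigenvalues as the preceding matrix.

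**Step 4: conclusion.** Convexity of $\chi$ gives $\sum_{x\in O}\chi(d_x)\ge\sum_j\chi(\bar d_j)$. Combining this with (3), (4) and (5),
$$\begin{aligned}&3\Phi-3d(O)-2\log\det\widehat M_O-\sum_{x\in O}\log(1-2d_x)\\&\qquad\ge\sum_j\Big[\psi(t_j)-\nu(t_j)+\chi(\bar d_j)-2\log\big(1-\bar d_j(1-t_j)\big)\Big].\end{aligned}$$
Every summand is nonnegative by Lemma 7. ∎

## D Proof: Correctness and Running Time

**The relaxation is a lower bound.** We first show that, under either rule,
$$\Theta_\tau(v)\le\log Z(p_\tau(v),\tau). \tag{6}$$
Let $p=p_\tau(v)$. Expanding in principal minors,
$$\det(I+VW)=\sum_S\det\widehat M_S\prod_{x\in S}v_x\prod_{x\notin S}(1-v_x+d_xv_x)=\prod_x(1+d_xv_x)\cdot\mathbb E_{S\sim p}\det\widehat M_S .$$
With Lemma 2, this gives $\log\mathbb E_p\det\widehat M_S\ge\Phi_W(v)-\sum_xd_xv_x$.

Let $\mu$ be the law proportional to $\Pr_p(S)\det\widehat M_S$. By Jensen's inequality,
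$$\log Z(p,\tau)-\tau k=\log\mathbb E_p\big[e^{r(S)}\det\widehat M_S\big]\ge\log\mathbb E_p\det\widehat M_S+\sum_xr_x\Pr\nolimits_\mu(x\in S).$$
If $r_x>0$, then $d_x=0$ and $(\widehat M^{-1})_{xx}=1$. In that case adding $x$ never decreases $\det\widehat M_S$, so $\Pr_\mu(x\in S)\ge p_x=v_x$. This proves (6).

**The price search.** Let $\Theta^*=\min_\tau\max_v\Theta_\tau(v)$. By (6) and convexity in the price, every $\tilde\tau\in J$ satisfies
$$\log Z(p_\tau(v),\tilde\tau)\ge\Theta_\tau(v)-\omega(v,\tau)(\tilde\tau-\tau). \tag{7}$$
If step 1 applies, then $\omega(v,\tau)(\tilde\tau-\tau)\le0$ throughout $J$, so $\Gamma(p_\tau(v))\ge\Theta^*-\xi$.

Otherwise, let $(v,\tau)$ be the pair found in step 3. Its price is within $\xi/L$ of both $\tau'$ and $\tau''$, so $\Theta_\tau(v_{\tau'})$ and $\Theta_\tau(v_{\tau''})$ are at least $\Theta^*-2\xi$. By concavity, so is $\Theta_\tau(v)$. Then (7) gives $\Gamma(p_\tau(v))\ge\Theta^*-3\xi$.

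In both cases, Lemma 1 returns a set of value at least $\Theta^*-\eta$.

**Running time.** The quantity $\Lambda$ is bounded by a polynomial in the bit length of $M$. The diagonal entries of $\widehat M$ and $\widehat M^{-1}$ are at most $e^\Lambda$, so the eigenvalues of $I+W$ lie in $[e^{-\Lambda}/N,\ Ne^\Lambda+1]$.

The entries of $r$ and $d$ are 1-Lipschitz in $\tau$, and the maps $W\mapsto W_\pm$ are 1-Lipschitz in Frobenius norm. Also $|\partial_\tau s|\le N^2$ and $|\partial_{p_x}s|\le2Ne^\Lambda$. It follows that $\Theta$ and $\omega$ are Lipschitz in $(v,\tau)$ with a constant $L=(Ne^\Lambda)^{O(1)}$.

Both bisections therefore take polynomially many steps, and the ellipsoid method computes each $v_\tau$ in polynomial time. Polynomially many bits of precision suffice. In particular, no exact sign test is needed, because by (7) the search may stop at any queried pair with $|\omega|\le\xi/\Lambda$. ∎

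## E Proof: Approximation Guarantees

**Theorem 2.** Use Rule I, and fix a $k$-set $O$ and a price $\tau\in J$. Then
$$(\widehat M^{-1})_{xx}=e^{\tau+r_x-\ell_x}=\frac1{1-2d_x},$$
so Lemma 3 applies. It gives
$$\Theta_\tau(\mathbf 1_O)\ge\tfrac23\big(F(O)-\tau k-r(O)\big)+\tfrac13\big(\ell(O)-\tau k-r(O)\big)+r(O)+\tau k=\tfrac23F(O)+\tfrac13\ell(O).$$
This holds for every $\tau$, so Lemma 4 completes the proof. ∎

**Theorem 3.** Use Rule II, so that $W=e^{-\tau}M-I$. For a $k$-set $O$, (2) gives $\Theta_\tau(\mathbf 1_O)=F(O)-m$.

Since $M\succeq I$ and $\tau\ge0$, we have $I-B\succeq e^{-\tau}I$, and hence $U\preceq e^\tau B$. Together with $T\preceq A$, this yields
$$m\le\operatorname{tr}(UT)\le e^\tau\operatorname{tr}(AB).$$
Now $A+B=|W|_O$ and $A-B=W_O$. Corresponding rows of $|W|$ and $W$ have the same norm, because $|W|^2=W^2$. Therefore
$$4\operatorname{tr}(AB)=\big\||W|_O\big\|_F^2-\|W_O\|_F^2\le\sum_{x\in O,\,y\notin O}W_{xy}^2=e^{-2\tau}\alpha^2\sum_{x\in O,\,y\notin O}(g_x^\top g_y)^2 .$$
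As $e^{-\tau}\le1$, Lemma 4 completes the proof. ∎

**Corollary 1.** Run both rules with $\eta=\epsilon\max_xb_x\le\epsilon F(S^*)$, and keep the better set. Theorem 2 gives the loss $c/3$, and Theorem 1 bounds $c$. For the loss $\bar\gamma/4$, we may assume $\bar\gamma\le2$, since otherwise $c/3$ is smaller.

Let $Q$ be the sum of $\alpha^2(g_x^\top g_y)^2$ over unordered pairs of distinct elements of $S^*$. Adding these elements one at a time and applying Theorem 1 gives $b(S^*)\le F(S^*)+Q$. Hence
$$\alpha^2\sum_{x\in S^*,\,y\notin S^*}(g_x^\top g_y)^2\le\bar\gamma\,b(S^*)-2Q\le\bar\gamma F(S^*),$$
and Theorem 3 applies.

Finally, the hypotheses of (1) imply $a_x\le\rho$ for every $x$. So $\bar\gamma\le(1+\rho)\gamma\le\gamma/(1-\rho)\le\hat c$. ∎

## F Proof: Lower Bounds

Every matrix $M\succeq I$ with diagonal entries above 1 defines a Fisher utility, because $M-I$ is the Gram matrix of nonzero vectors.

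**Part (a).** Let $\mathcal D=O\cup Y$, where $|O|=k$ and $Y=\{y_1,\dots,y_k\}$ is disjoint from $O$. For small $\theta>0$, set $b_x=1$ on $O$ and
$$b_{y_t}=1+\log\big(1-(t-1)\theta^2\big)+\theta^4 .$$
Let $M_{xx}=e^{b_x}$. Let $M_{xy}=\theta e^{(b_x+b_y)/2}$ when $x$ and $y$ lie in different parts, and let all other entries be zero. For small $\theta$ we have $M\succeq I$, and
$$F(S)=b(S)+\log\big(1-\theta^2\,|S\cap O|\,|S\cap Y|\big).$$
After $y_1,\dots,y_{t-1}$ have been selected, each element of $O$ has gain $b_{y_t}-\theta^4$, so greedy selects $y_t$. Its final value is $k-\binom k2\theta^2+O(\theta^4)$, whereas $F(O)=k$. The curvature is $c=k\theta^2+O(\theta^4)$, which gives the stated ratio.

**Part (b).** We use the following result (Berman and Karpinski, 1999). There is a constant $\delta>0$ such that, given a graph of maximum degree 3 and an integer $k$, it is NP-hard to distinguish independence number at least $k$ from independence number at most $(1-\delta)k$.

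Let $A_G$ be the adjacency matrix of such a graph, let $\beta=2^{\lceil1/c_0\rceil}$, and put $M=\beta(I+A_G/6)$. Then $M\succeq\frac\beta2I\succeq I$. All marginal gains lie in $[\log\beta-\log2,\ \log\beta]$, so the curvature is at most $c_0$.

An independent $k$-set has value $k\log\beta$. In the other case, a maximal matching inside any $k$-set has at least $\delta k/2$ edges, because its unmatched vertices are independent. Fischer's inequality then gives
$$F(S)\le k\log\beta+\frac{\delta k}2\log\frac{35}{36}\le k\log\beta-\frac{\delta k}{72}.$$
Since $\log\beta<2/c_0$, an algorithm with factor $1-\delta c_0/144$ would distinguish the two cases. ∎
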